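# Linearity without Negation: Collapse and Separation in Second-Order Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order Datalog with negation captures EXPTIME and its stratified linear fragment captures PSPACE, so proving that linearity loses a query would separate these classes. We settle the corresponding question for *positive* programs, which use neither negation nor inequality, on unordered databases. Positive stratified linear second-order programs express PSPACE-complete queries. Nevertheless, we prove that the complements of finite-template constraint satisfaction problems that they express are exactly those expressible in first-order Datalog. In particular, they express neither non-3-colorability nor unsolvability of linear equations modulo 2, although one non-linear rule suffices for each. This separates linear from non-linear recursion at order two, with no complexity assumption. The collapse does not occur at higher orders: for $k\ge2$, positive stratified linear $(k+1)$-order programs express exactly the homomorphism-closed Boolean queries in $(k-1)$-EXPSPACE. A similar separation at a higher order, or at order two with inequality, would therefore separate a space class from a time class.

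## 1 Introduction

A recursive rule is *linear* if its body makes a single recursive call. Whether this restriction loses expressive power is an old question in deductive databases. For first-order Datalog it does, as Afrati and Cosmadakis (1989) proved. Their theorem concerns negation-free programs on unordered databases, and so it does not depend on whether NL differs from P.

Charalambidis, Kostopoulos and Rondogiannis (2026) extended linearity to Higher-Order Datalog with negation. They proved that, for $k\geq1$, stratified linear programs of order $k+1$ capture $(k-1)$-EXPSPACE, whereas unrestricted ones capture $k$-EXPTIME (Charalambidis et al. 2025). They singled out the second-order fragment, which captures PSPACE, as a candidate for implementation. These results do not tell us whether linearity actually loses any query. Nor do they say what linear recursion achieves without negation, which their simulation uses to order the database.

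**Table 1.** Boolean queries expressed by stratified linear programs on unordered databases. The first row is due to Charalambidis et al. (2026).

| Negation allowed | Order 2 | Order $k+1\ge3$ |
|---|---|---|
| Stratified | PSPACE | $(k-1)$-EXPSPACE |
| Inequality only | monotone queries in PSPACE | monotone queries in $(k-1)$-EXPSPACE |
| None | a proper subset of the homomorphism-closed queries in PSPACE; equal to Datalog on complements of finite-template CSPs | homomorphism-closed queries in $(k-1)$-EXPSPACE |

This paper studies linear programs without negation. It is natural to expect that they express all homomorphism-closed queries of the corresponding space class. As Table 1 shows, this is true at every order above two and false at order two. The contributions are the following.

- **Transfer of Derivations.** Suppose that a positive stratified linear second-order program accepts a database $A$. We prove that it also accepts $B$ whenever the Duplicator wins the existential pebble game from $A$ to $B$ with a number of pebbles polynomial in $|B|$ and *independent of $A$* (Theorem 1).
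- **Separation and Collapse.** No such program expresses non-3-colorability (Theorem 2). On complements of finite-template constraint satisfaction problems (CSPs), the fragment has exactly the power of first-order Datalog. This remains true if the program may vary with the input size $n$ and use $o(n)$ strata, provided that rule size and arity stay bounded. With $n+2$ strata, every such problem becomes expressible (Theorem 3).
- **Exact Characterizations.** We determine the expressive power at all orders $k+1\geq2$ when inequality is allowed, and at all orders $k+1\ge3$ when it is not (Theorems 4 and 5). Hence negation can be eliminated from stratified linear programs for homomorphism-closed queries at every order above two, but not at order two.

The classical lower bounds for Datalog (Kolaitis and Vardi 1995) and Linear Datalog (Dalmau 2005) use a number of pebbles that depends only on the program. No such bound exists at order two (Example 1). Our argument is closer to the space lower bounds of proof complexity (Esteban et al. 2004; Atserias and Dalmau 2008), where one keeps a small part of a winning strategy for each formula in memory. Here the memory holds whole relations over $A$, and we exploit the fact that their images in $B$ are small.

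At first order, inequalities can be eliminated from Datalog programs for homomorphism-closed queries (Feder and Vardi 2003), but some homomorphism-closed polynomial-time queries are not expressible even with an order (Rudolph and Thomazo 2016). Bourgaux et al. (2021) captured all decidable homomorphism-closed queries by existential rules. We borrow their case analysis on equalities in Section 6.3.

Sections 2 and 3 introduce the language. Sections 4 and 5 treat order two, and Section 6 proves the characterizations. The appendix contains the proofs of three auxiliary lemmas.

## 2 Higher-Order Datalog: Preliminaries

We use the language of Charalambidis et al. (2026). Its predicate types are $\pi::=o\mid\rho\to\pi$ and its argument types are $\rho::=\iota\mid\pi$. The type $\iota$ has order 0, the type $o$ has order 1, and $\rho\to\pi$ has order $\max\{\mathit{order}(\rho)+1,\mathit{order}(\pi)\}$.

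Expressions are built from variables and predicate constants by application, which may be partial. An *atom* is an expression of type $o$. A *literal* is an atom, an equality between individual variables, or the negation of either. A rule has the form `p(R1,...,Rn) :- L1,...,Lm`, with distinct variables in its head. Variables that occur only in the body are existentially quantified. A program is a finite set of rules. It has *order $k$* if its predicate constants have order at most $k$ and its variables have order at most $k-1$. Our programs contain no individual constants, and input predicates do not occur in heads.

**Definition 1.** A program is *stratified*, with $m$ strata, if its input predicates can be assigned stratum 0 and its other predicates strata in $\{1,\dots,m\}$, so that in every rule:

1. no predicate constant in the body has a higher stratum than the head;
2. those that occur under negation or inside an argument have a strictly lower stratum.

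It is *stratified linear* if, in addition, at most one literal of each body contains a predicate of the stratum of the head. This literal is the *recursive atom* of the rule.

A *database* $D$ consists of a finite non-empty set of constants, also written $D$, and a relation of positive arity for each input predicate. We allow constants that occur in no fact; they can always be listed in an extra unary relation. Over $D$, the type $\iota$ denotes the constants, $o$ denotes the truth values, and $\rho\to\pi$ denotes the full function space.

A stratified program has a unique stable model $M_D$ (Bogaerts et al. 2024). It is obtained stratum by stratum, each time taking the least relations closed under the rules. A *state* $s$ assigns values to the variables of a rule, and $[\![E]\!]^D_s$ is the value of the expression $E$ under $s$ and $M_D$. The program *accepts* $D$ if a distinguished predicate `goal` of type $o$ is true in $M_D$, and *rejects* $D$ otherwise. Throughout the paper a *query* is Boolean, that is, an isomorphism-closed class of databases.

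Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(n^{O(1)})$, so 0-EXPSPACE is PSPACE. For $k\ge1$, the query of a stratified $(k+1)$-order program is in $k$-EXPTIME (Charalambidis et al. 2025). If the program is stratified linear, the query is in $(k-1)$-EXPSPACE (Charalambidis et al. 2026).

A *homomorphism* $A\to B$ is a map on constants that sends facts to facts. A query is *homomorphism-closed* if it is preserved by homomorphisms, and *monotone* if it is preserved by injective ones. For a database $B$, called the *template*, $\neg\mathrm{CSP}(B)$ is the class of databases with no homomorphism to $B$. This query is homomorphism-closed. Non-3-colorability is $\neg\mathrm{CSP}(K_3)$, where $K_3$ is the triangle.

**Definition 2.** A *partial homomorphism* $f$ from $A$ to $B$ is a partial map that preserves the facts over its domain. We write $|f|$ for the size of this domain. A *$\kappa$-strategy* from $A$ to $B$ is a non-empty set $\mathcal H$ of partial homomorphisms such that:

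1. $\mathcal H$ is closed under restriction;
2. if $f\in\mathcal H$, $|f|<\kappa$ and $a\in A$, then $f$ has an extension in $\mathcal H$ with domain $\mathrm{dom}(f)\cup\{a\}$.

We write $A\le_\kappa B$ if there is such a strategy.

These are the winning strategies of the Duplicator in the existential $\kappa$-pebble game. The restrictions of a homomorphism form a $\kappa$-strategy for every $\kappa$. We need three known facts. Here and below, *Datalog* means the first-order language without negation or inequality.

- **(F1)** For every Datalog program there is a $\kappa$ such that, if the program accepts $A$ and $A\le_\kappa B$, then it accepts $B$ (Kolaitis and Vardi 1995).
- **(F2)** For every $B$ and every $\kappa$ at least as large as the input arities, some Datalog program accepts exactly the databases $A$ with $A\not\le_\kappa B$ (Kolaitis and Vardi 2000).
- **(F3)** Fix $B$. Suppose that, for some function $\kappa(n)=o(n)$, every $A$ with $A\le_{\kappa(|A|)}B$ has a homomorphism to $B$. Then the same holds for a constant $\kappa$. This is a strengthening of the theorem of Barto and Kozik (2014); see Atserias and Dalmau (2022, Section 3.1).

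## 3 Positive Stratified Linear Higher-Order Datalog

**Definition 3.** A program is *positive* if it does not contain `not`. It is a *program with inequalities* if all its negative literals have the form `not(X=Y)`.

Given a map $h:A\to B$, define a relation $\preceq$ between values over $A$ and values over $B$ by induction on types. For constants, $a\preceq b$ means $h(a)=b$. For truth values, $\preceq$ is implication. For functions, $\varphi\preceq\psi$ means that $\varphi(d)\preceq\psi(e)$ whenever $d\preceq e$.

**Lemma 1.** *Let $h:A\to B$ be a homomorphism. Consider a stratified program that is positive, or, if $h$ is injective, a stratified program with inequalities. Then $M_A(\mathsf p)\preceq M_B(\mathsf p)$ for every predicate $\mathsf p$. In particular, if the program accepts $A$, then it accepts $B$.*

The proof is in the appendix. Taking $h$ to be the identity shows that the predicates and expressions of a positive stratified second-order program are monotone, with respect to inclusion, in their relation-valued arguments and variables.

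In programs, `Xs`, `Ys` and similar names abbreviate lists of variables. We use the following predicates at various types.

```
none(Xs) :- none(Xs).
all(Xs).
add(R,Ys,Xs) :- R(Xs).
add(R,Ys,Xs) :- Xs=Ys.
```

Thus `none` is empty, `all` is total, and the partial application `add(R,Ys)` denotes `R` with the tuple `Ys` inserted.

**Example 1.** The following second-order program is positive and stratified linear.

```
goal :- start(X), clique(X,all).
clique(X,C) :- end(X).
clique(X,C) :- next(X,Y), C(V), clique(Y,common(C,V)).
common(C,V,W) :- C(W), edge(V,W).
```

Suppose that the database consists of a loop-free graph and a disjoint `next`-path with $t\geq2$ steps from `start` to `end`. The argument `C` holds the common neighbors of the vertices chosen so far. Hence the program accepts if and only if the graph has a clique of size $t$.

Let $A_t$ and $B_t$ be the databases whose graphs are $K_t$ and $K_{t-1}$. The program accepts $A_t$ and rejects $B_t$. The partial maps that are the identity on the path and send clique vertices injectively to clique vertices show that $A_t\le_{t-1}B_t$. By (F1), the query is not expressible in Datalog. ∎

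**Example 2.** Let $B$ have the constants $1,\dots,b$. The following positive stratified second-order program expresses $\neg\mathrm{CSP}(B)$. Its second rule is included for every input predicate `e` and every tuple $(i_1,\dots,i_t)$ that does *not* belong to `e` in $B$.

```
goal :- refute(none,...,none).
refute(C_1,...,C_b) :- e(X1,...,Xt), C_i1(X1), ..., C_it(Xt).
refute(C_1,...,C_b) :- refute(add(C_1,X),C_2,...,C_b), ...,
                       refute(C_1,C_2,...,add(C_b,X)).
```

If $h:A\to B$ is a homomorphism, then `refute` is false whenever $C_i\subseteq h^{-1}(i)$ for all $i$. Indeed, the second rule cannot apply to such sets, and in the third rule the atom numbered $h(X)$ again has such sets as arguments.

If there is no homomorphism, the second rule applies as soon as the sets $C_i$ cover $A$. By induction on $j$, `refute` is then true whenever at most $j$ constants are uncovered. Only the third rule is non-linear. ∎

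Non-linear recursion at order one can be replaced by linear recursion at order two.

**Lemma 2.** *Every Datalog query is expressed by a positive stratified linear second-order program.*

*Proof.* Let $\mathsf p_1,\dots,\mathsf p_t$ be the defined predicates of a Datalog program, where $\mathsf p_1$ is its goal. Let `Rs` be variables `R_1,...,R_t` of the same types. Replace each rule `p_i(Xs) :- Body` by `next_i(Rs,Xs) :- Body'`, where `Body'` has `R_j` in place of each `p_j`. Add the rules

```
goal :- run(none,...,none).
run(Rs) :- R_1.
run(Rs) :- run(next_1(Rs),...,next_t(Rs)).
```

The successive arguments of `run` are the stages of the bottom-up evaluation of the original program. ∎

## 4 Transfer of Linear Derivations

Let $\mathsf P$ be a positive stratified linear second-order program. Its *rule size* $\ell$ is the largest number of occurrences of variables and predicate constants in one rule. Its *arity* $r\ge1$ is the largest $t$ such that $\iota^t\to o$ is the type of an input predicate, a variable or an argument. Neither parameter limits the number of rules.

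**Theorem 1.** *Let $\mathsf P$ be a positive stratified linear second-order program with $m$ strata, rule size $\ell$ and arity $r$. Let $A$ and $B$ be databases such that*
$$A\le_\kappa B,\qquad\text{where }\ \kappa=5\,m\,\ell^2\,r\,|B|^r .$$
*If $\mathsf P$ accepts $A$, then $\mathsf P$ accepts $B$.*

We follow a derivation over $A$ from its innermost call to the goal, and map each atom into $B$ by a member of the strategy. A relation occurring as an argument may be arbitrarily large, but its image has at most $|B|^r$ tuples. It is therefore enough to remember one preimage of each tuple. Linearity ensures that only a bounded number of atoms per stratum has to be remembered at any time.

For the rest of this section, fix a $\kappa$-strategy $\mathcal H$ from $A$ to $B$ and put $c=\ell r|B|^r$.

### 4.1 Images of Values

At order two, the value of a variable or argument is a constant or a relation of arity at most $r$. We treat truth values as relations of arity 0.

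A map $f\in\mathcal H$ *covers* a list $\bar d$ of values over $A$ if every entry of $\bar d$ that is a constant belongs to $\mathrm{dom}(f)$. In that case we define the image $f[\bar d]$ entrywise. For a constant $a$, put $f[a]=f(a)$. For a relation $R$, put
$$f[R]=\{f(\bar a):\bar a\in R\text{ and all components of }\bar a\text{ are in }\mathrm{dom}(f)\}.$$
Thus $f[R]=R$ in arity 0. Extending $f$ leaves the images of covered constants unchanged and can only enlarge the images of relations. A state $s$ is a list of at most $\ell$ values, and $f[s]$ is a state over $B$.

**Lemma 3.** *Let $f\subseteq g\in\mathcal H$, and let $g$ cover a list $\bar d$ of at most $\ell$ values. Then there is a $g'\in\mathcal H$ that covers $\bar d$ and satisfies $f\subseteq g'\subseteq g$, $\;|g'|\le|f|+c$ and $g'[\bar d]=g[\bar d]$.*

*Proof.* For each relation $R$ in $\bar d$ and each tuple of $g[R]$, choose one preimage in $R$. Restrict $g$ to the components of these preimages, the constants in $\bar d$, and $\mathrm{dom}(f)$. Each entry of $\bar d$ contributes at most $r|B|^r$ constants. ∎

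We say that $g'$ is obtained by *compressing $g$ over $f$ for $\bar d$*.

**Definition 4.** Level $j$ is *$w$-transferable* if the following holds. Let $\mathsf p$ be a predicate of stratum at most $j$, let $M_A(\mathsf p)(\bar d)$ be true, and let $f\in\mathcal H$ satisfy $|f|+w\le\kappa$. Then some $g\in\mathcal H$ extends $f$, covers $\bar d$, and makes $M_B(\mathsf p)(g[\bar d])$ true.

Level 0 is $c$-transferable: extend $f$ to the at most $r\le c$ constants of the given fact.

### 4.2 Expressions over Lower Strata

The *terms* of a rule are the atoms of its body and, recursively, their arguments. A term whose head is a variable has depth 0, and its arguments are individual variables. A term $\mathsf q(E_1,\dots,E_u)$ whose head is a predicate constant has depth one more than the maximum depth of the $E_i$, or depth 1 if $u=0$. All depths are at most $\ell$.

A *$j$-term* is a term that is not an individual variable and whose predicate constants have stratum at most $j$. Its value is a relation.

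**Lemma 4.** *Suppose that level $j$ is $w$-transferable. Let $s$ be a state over $A$ for a rule, let $\delta\ge0$, and let $f\in\mathcal H$ satisfy $|f|+w+(2\delta+1)c\le\kappa$. Then some $g\in\mathcal H$ extends $f$, covers $s$, and satisfies*
$$f\big[\,[\![E]\!]^A_s\,\big]\subseteq[\![E]\!]^B_{g[s]}$$
*for every $j$-term $E$ of the rule of depth at most $\delta$.*

*Proof.* We use induction on $\delta$. A *requirement* is a pair $(E,\bar a)$, where $E$ is a $j$-term of depth at most $\delta$ and $\bar a\in[\![E]\!]^A_s$ is a tuple over $\mathrm{dom}(f)$. A map $g$ *meets* it if $f(\bar a)\in[\![E]\!]^B_{g[s]}$. We treat the finitely many requirements in turn, maintaining a map $g\in\mathcal H$ such that
$$f\subseteq g,\qquad g\text{ covers }s,\qquad |g|\le|f|+c. \tag{1}$$
Initially, $g$ is an extension of $f$ to the at most $\ell$ constants in $s$.

Let $(E,\bar a)$ be the next requirement. Suppose first that $E=\mathsf R(\bar{\mathsf X})$ for a variable $\mathsf R$. The tuple $(s(\bar{\mathsf X}),\bar a)$ belongs to $s(\mathsf R)$ and lies over $\mathrm{dom}(g)$. Its image belongs to $g[s(\mathsf R)]$, so $g$ already meets the requirement. This is the only case when $\delta=0$.

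Otherwise $E=\mathsf q(E_1,\dots,E_u)$. Put $e_i=[\![E_i]\!]^A_s$, so that $M_A(\mathsf q)(\bar e,\bar a)$ is true. We proceed in three steps.

1. Since $|g|+w\le\kappa$, transferability gives a map $g_1\supseteq g$ in $\mathcal H$ that covers $\bar e$ and makes $M_B(\mathsf q)(g_1[\bar e],f(\bar a))$ true. After compressing $g_1$ over $g$ for $\bar e$, we have $|g_1|\le|f|+2c$.

2. Since $|g_1|+w+(2\delta-1)c\le\kappa$, the induction hypothesis applies to $g_1$ and $\delta-1$. It gives a map $g_2\supseteq g_1$ in $\mathcal H$ such that $g_1[e_i]\subseteq[\![E_i]\!]^B_{g_2[s]}$ for each relation-valued $E_i$. If $E_i$ is an individual variable, then $g_1[e_i]=[\![E_i]\!]^B_{g_2[s]}$. As $M_B(\mathsf q)$ is monotone, $g_2$ meets $(E,\bar a)$.

3. Compress $g_2$ over $f$ for $s$, and call the result $g'$. It satisfies (1), and $g'[s]=g_2[s]$.

Whether a map meets a requirement depends only on its image of $s$. Hence $g'$ meets $(E,\bar a)$. Since $g\subseteq g_2$, the state $g'[s]$ agrees with $g[s]$ on individual variables and includes it on the others. By monotonicity, $g'$ also meets every requirement that $g$ met. We continue with $g'$ in place of $g$. ∎

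### 4.3 Linear Recursion

**Lemma 5.** *If level $j$ is $w$-transferable, then level $j+1$ is $w'$-transferable for $w'=w+(2\ell+2)c$.*

*Proof.* Only predicates of stratum $j+1$ need attention. Fix $f\in\mathcal H$ with $|f|+w'\le\kappa$. *Keeping $f$ fixed*, we use induction on the number of rule applications of stratum $j+1$ needed to derive the true atom $\mathsf p(\bar d)$ over $A$. Consider the last rule applied, and its state $s$.

If the rule has no recursive atom, put $g_1=f$. Otherwise let $\mathsf q(E_1,\dots,E_u)$ be its recursive atom, and put $e_i=[\![E_i]\!]^A_s$. The induction hypothesis gives a map $g_1\supseteq f$ in $\mathcal H$ that covers $\bar e$ and makes $M_B(\mathsf q)(g_1[\bar e])$ true. Compress $g_1$ over $f$ for $\bar e$. In both cases $|g_1|\le|f|+c$.

We have $|g_1|+w+(2\ell+1)c\le\kappa$. Apply Lemma 4 to $g_1$ with $\delta=\ell$, and let $g\supseteq g_1$ be the resulting map. Every literal of the body is true over $B$ under $g[s]$:

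- Equalities are preserved because $g$ is a function.
- A non-recursive atom is a $j$-term of arity 0 that is true under $s$. By Lemma 4 it is true under $g[s]$.
- By stratification, each relation-valued argument $E_i$ of the recursive atom is a $j$-term. Thus $g_1[e_i]\subseteq[\![E_i]\!]^B_{g[s]}$. For an individual argument the two sides are equal. The recursive atom is therefore true by monotonicity.

Hence the head $M_B(\mathsf p)(g[\bar d])$ is true. ∎

Linearity is used in this lemma. With two recursive atoms we would have to keep $g_1$ while treating the second one, and the fixed part of the map would grow with the depth of the derivation.

*Proof of Theorem 1.* By Lemma 5, level $m$ is $w$-transferable for
$$w=c+m(2\ell+2)c\le5m\ell c=\kappa .$$
Apply this to the atom `goal` and the empty map. ∎

## 5 Separation and Collapse at Order Two

### 5.1 Graph Coloring

**Theorem 2.** *Let $\mathsf P$ be a positive stratified linear second-order program that rejects $K_3$, with $m$ strata, rule size $\ell$ and arity $r$.*

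1. *$\mathsf P$ rejects every graph of girth greater than $55\,m\ell^2r3^r$.*
2. *For every $q\ge3$ there are $\varepsilon>0$ and $n_0$, independent of $\mathsf P$, with the following property. If $n\ge n_0$ and $\mathsf P$ accepts all $n$-vertex graphs that are not $q$-colorable, then $m\ell^2r3^r\ge\varepsilon n$.*

*In particular, no positive stratified linear second-order program expresses non-3-colorability.*

We combine Theorem 1 with two known properties of sparse graphs. Results like the first are due to Nešetřil and Zhu (1996) and to Atserias and Dalmau (2022), and the second goes back to Erdős (1962). Short proofs are given in the appendix. Call a graph *$s$-sparse* if every set of $t\le s$ vertices spans at most $5t/4$ edges.

**Lemma 6.** *If a graph $G$ is $11\kappa$-sparse, then $G\le_\kappa K_3$.*

**Lemma 7.** *For every $q$ there is an $\eta>0$ such that, for all large $n$, some $\eta n$-sparse graph on $n$ vertices is not $q$-colorable.*

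*Proof of Theorem 2.* Let $\kappa=5m\ell^2r3^r$. By Lemma 6 and Theorem 1, $\mathsf P$ rejects every $11\kappa$-sparse graph. In a graph of girth greater than $11\kappa$, every set of at most $11\kappa$ vertices spans a forest, which proves the first claim. If $\mathsf P$ accepts the graph of Lemma 7, then $11\kappa>\eta n$. This proves the second claim with $\varepsilon=\eta/55$. ∎

**Corollary 1.** *On unordered databases, the following inclusions between classes of queries are strict:*

*Datalog $\subsetneq$ positive stratified linear second-order $\subsetneq$ positive stratified second-order.*

*Proof.* The first follows from Lemma 2 and Example 1, and the second from Example 2 and Theorem 2. ∎

### 5.2 Arbitrary Finite Templates

Charalambidis et al. (2026) propose to let the number of strata grow with the input. The next theorem also covers a non-uniform version of this relaxation.

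**Theorem 3.** *For every finite template $B$, the following are equivalent.*

1. *$\neg\mathrm{CSP}(B)$ is expressible in Datalog.*
2. *$\neg\mathrm{CSP}(B)$ is expressed by a positive stratified linear second-order program.*
3. *There are positive stratified linear second-order programs $\mathsf P_1,\mathsf P_2,\dots$ of uniformly bounded rule size and arity, such that $\mathsf P_n$ has $o(n)$ strata and expresses $\neg\mathrm{CSP}(B)$ on databases with at most $n$ constants.*

*If $o(n)$ is replaced by $n+2$, condition 3 holds for every $B$.*

*Proof.* Lemma 2 shows that 1 implies 2, and 2 trivially implies 3.

Assume 3. For $n\ge|B|$, the program $\mathsf P_n$ rejects $B$. Let $\kappa(n)=o(n)$ be the number that Theorem 1 assigns to $\mathsf P_n$ and $B$. If $|A|=n$ and $A\le_{\kappa(n)}B$, then $\mathsf P_n$ rejects $A$, so $A$ has a homomorphism to $B$. For $n<|B|$ the same conclusion holds with $\kappa(n)=n$. By (F3) there is a constant $\kappa$, which we may take as large as we like, such that $\neg\mathrm{CSP}(B)=\{A:A\not\le_\kappa B\}$. Now (F2) gives 1. Under condition 2 the function $\kappa(n)$ is already bounded, and (F3) is not needed.

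For the last claim, unroll Example 2. Define `refute_0` by its second rule, define `refute_(j+1)` by its third rule with `refute_j` in the body, and let `goal` call `refute_n`. The resulting program is stratified linear with $n+2$ strata. The argument of Example 2 shows that it is correct on databases with at most $n$ constants. ∎

Unsolvability of systems of equations $x+y+z=0$ and $x+y+z=1$ modulo 2 is not expressible in Datalog (Feder and Vardi 1998). By Theorem 3 and Example 2, the second separation in Corollary 1 is therefore witnessed by a *polynomial-time* query.

Theorem 1 also restricts queries that do not come from a template.

**Corollary 2.** *The query of every positive stratified linear second-order program is an intersection of (possibly infinitely many) Datalog queries.*

*Proof.* For each rejected database $B$, take $\kappa$ from Theorem 1. By (F2), the class $\{A:A\not\le_\kappa B\}$ is a Datalog query. It contains every accepted database and does not contain $B$. ∎

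## 6 Simulation of Space-bounded Machines with Restricted Negation

The collapse disappears if we either allow inequality or raise the order.

**Theorem 4.** *Let $k\ge1$. A query is expressed by a stratified linear $(k+1)$-order program with inequalities if and only if it is monotone and belongs to $(k-1)$-EXPSPACE.*

**Theorem 5.** *Let $k\ge2$. A query is expressed by a positive stratified linear $(k+1)$-order program if and only if it is homomorphism-closed and belongs to $(k-1)$-EXPSPACE.*

In both theorems, the "only if" direction follows from Lemma 1 and the space bound quoted in Section 2. We prove the converse for Theorem 4 in Sections 6.1 and 6.2, and for Theorem 5 in Section 6.3.

### 6.1 Representation of Numbers

A *list* is a sequence $a_0,\dots,a_{n-1}$ of $n\ge2$ distinct constants. It is described by its first element `F`, its last element `L` and its successor relation `S`. All predicates defined in this subsection take `F,L,S` as additional first arguments, which we omit.

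We adapt the counting technique of Jones (2001) and Charalambidis et al. (2019). Let $d$ be a constant and $N_j=\exp_j(n^d)$.

- A *level-0 numeral* is a $d$-tuple of list elements. It is read as a number below $N_0$ in base $n$, with the least significant digit first.
- A *level-$(j+1)$ numeral* for $v<N_{j+1}$ is a pair `Z,O` of predicates with the following property. On every level-$j$ numeral for a number $i$, `Z` is true exactly when bit $i$ of $v$ is 0, and `O` is true exactly when this bit is 1. Their values on other arguments are irrelevant.

The components of a level-$j$ numeral have order $j$. For each level we define tests `zero_j` and `pos_j` for being zero and being positive, a numeral `top_j` for $N_j-1$, and a decrement operation `dec_j`. At level 0, `top_0` is `L,...,L`, and the rules are the following, with one rule for `pred` for each $i\le d$.

```
zero_0(Xs) :- X_1=F, ..., X_d=F.
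pred(Xs,Ys) :- X_1=F, Y_1=L, ..., X_(i-1)=F, Y_(i-1)=L,
               S(Y_i,X_i), X_(i+1)=Y_(i+1), ..., X_d=Y_d.
pos_0(Xs) :- pred(Xs,Ys).
```

In a rule body, `dec_0(Xs)` stands for a tuple `Ys` of new variables, with the atom `pred(Xs,Ys)` added to the body. For $0\le j<k$ we define:

```
below_j(P,Xs) :- zero_j(Xs).
below_j(P,Xs) :- pos_j(Xs), P(dec_j(Xs)), below_j(P,dec_j(Xs)).
some_j(P,Xs) :- pos_j(Xs), P(dec_j(Xs)).
some_j(P,Xs) :- pos_j(Xs), some_j(P,dec_j(Xs)).
flip_j(P,Q,U,V,Xs) :- below_j(P,Xs), U(Xs).
flip_j(P,Q,U,V,Xs) :- some_j(Q,Xs), V(Xs).
zero_(j+1)(Z,O) :- Z(top_j), below_j(Z,top_j).
pos_(j+1)(Z,O) :- O(top_j).
pos_(j+1)(Z,O) :- some_j(O,top_j).
```

The remaining operations abbreviate pairs of expressions:

```
top_(j+1)       =  none, all
dec_(j+1)(Z,O)  =  flip_j(Z,O,O,Z), flip_j(Z,O,Z,O)
inc_(j+1)(Z,O)  =  flip_j(O,Z,O,Z), flip_j(O,Z,Z,O)
```

**Lemma 8.** *For $j\le k$, the tests `zero_j` and `pos_j` are correct on level-$j$ numerals, `top_j` is a numeral for $N_j-1$, and `dec_j` maps a numeral for $v>0$ to a numeral for $v-1$. For $1\leq j\leq k$, `inc_j` maps a numeral for $v<N_j-1$ to a numeral for $v+1$. The rules form a positive stratified linear program of order $k+1$.*

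*Proof.* Level 0 is immediate. Assume the claims for level $j$. Let `P` be a component of a level-$(j+1)$ numeral, and let `Xs` be a level-$j$ numeral for $i$. By induction on $i$, `below_j(P,Xs)` holds exactly when `P` holds at all positions less than $i$, and `some_j(P,Xs)` holds exactly when it holds at one of them. The claims about the tests follow, and the claim about `top_(j+1)` is clear.

Subtracting 1 changes a bit exactly when all lower bits are 0. Adding 1 changes it exactly when all lower bits are 1. The first rule of `flip_j` treats the changed bits and the second treats the others.

Give each predicate its own stratum, in the order of definition. Only `none`, `below_j` and `some_j` are recursive, and their rules are linear. All variables have order at most $k$. ∎

### 6.2 The Simulation with Inequalities

Let $Q$ be a monotone query in $(k-1)$-EXPSPACE. We use a non-deterministic machine that works on a list in the database $D$. It has a finite control, finitely many pointers, initially at $a_0$, and finitely many counters, initially 0. An instruction does one of the following:

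- reset a pointer to $a_0$, advance it, or require that it is at $a_{n-1}$;
- require that an input predicate holds for a given tuple of pointers;
- increment a counter, decrement it, or require that it is 0.

A run blocks if a requirement fails, if it advances a pointer past the end, or if it decrements 0. There is no test for the absence of a fact.

The machine first counts the list and runs through all possible facts over it in lexicographic order. For each one it appends to a counter either the bit 0 or, after requiring the fact, the bit 1. In this way it produces the encoding of an arbitrary database $D'$ whose constants are those of the list and whose facts are among those of $D$.

It then simulates a Turing machine for $Q$ on $D'$, keeping the two halves of the tape in counters in the usual way (Minsky 1967). The tape has length $\exp_{k-1}(n^{O(1)})$. Hence we can fix $d$ so that, for all $n\ge2$, the counters stay below $N_k$.

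By monotonicity, $D\in Q$ if and only if the machine accepts on some list in $D$, or some one-element member of $Q$ maps homomorphically to $D$. The latter condition is expressed by finitely many positive first-order rules for `goal`.

For the former, introduce a predicate `state_q` for each control state $q$. Its arguments are `F,L,S`, the pointers, and a level-$k$ numeral for each counter. Each instruction from $q$ to $q'$ gives one rule. For example, advancing the first pointer and decrementing the first counter give

```
state_q(F,L,S,X,Xs,Ns) :- S(X,Y), state_q'(F,L,S,Y,Xs,Ns).
state_q(F,L,S,Xs,Z,O,Ns) :- pos_k(Z,O), state_q'(F,L,S,Xs,dec_k(Z,O),Ns).
```

A reset passes `F`, and an increment passes `inc_k(Z,O)`. A requirement keeps the arguments and adds `X=L`, an input atom, or `zero_k(Z,O)` to the body. The accepting state has a rule with an empty body. Finally, lists are generated as follows.

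```
minus(U,Y,X) :- U(X), not(X=Y).
goal :- not(X=Y), build(X,Y,add(none,X,Y),minus(minus(all,X),Y)).
build(F,L,S,U) :- U(Y), build(F,Y,add(S,L,Y),minus(U,Y)).
build(F,L,S,U) :- state_q0(F,L,S,F,...,F,all,none,...,all,none).
```

In every call of `build` reached from `goal`, the arguments `F,L,S` describe a list and `U` holds the constants outside it. Every list arises in this way. By Lemma 8, the chains of calls starting from `state_q0` correspond exactly to the runs of the machine on that list.

The `state` predicates form one linear stratum above the numeral predicates, and `build` forms a linear stratum above them. The only negative literals are the two inequalities. This proves Theorem 4. ∎

**Remark.** Universality of non-deterministic finite automata over a binary alphabet is a monotone query, and it is PSPACE-complete (Meyer and Stockmeyer 1972). Take its program from Theorem 4 with $k=1$, and treat inequality as an additional input predicate. The result is a *positive* stratified linear second-order program with a PSPACE-complete query. The lower bounds of Section 5 are thus not due to low computational complexity.

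### 6.3 Elimination of Inequalities

*Proof of Theorem 5.* Let $k\ge2$, and let $Q$ be a homomorphism-closed query in $(k-1)$-EXPSPACE. Take its program from Theorem 4 and replace each `not(X=Y)` by `neq(X,Y)`, where `neq` is a new input predicate. This gives a positive program $\mathsf P^\circ$ such that $D\in Q$ if and only if $\mathsf P^\circ$ accepts $(D,\neq)$.

We replace the true inequality by a case analysis, in the manner of Bourgaux et al. (2021). Two binary relations $E$ and $N$ on $D$ record the pairs assumed to be equal and those assumed to be different. Let $\sim$ be the equivalence relation generated by $E$. Let $D[E,N]$ be the database with the same constants as $D$, in which `neq` is $N$ and each input relation is closed under replacing constants by $\sim$-equivalent ones. These closures are defined by linear rules, for each input predicate `e` and position $i$:

```
sat_e(E,Xs) :- e(Xs).
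sat_e(E,Xs) :- E(X_i,Y), sat_e(E,X_1,...,Y,...,X_t).
sat_e(E,Xs) :- E(Y,X_i), sat_e(E,X_1,...,Y,...,X_t).
```

Here `Y` stands at position $i$. In a renamed copy of $\mathsf P^\circ$, replace every occurrence of a defined predicate `p` by `p(E,N)`, of `neq` by `N`, and of any other input predicate `e` by `sat_e(E)`. Call its goal predicate `leaf`. The program remains positive, stratified linear and of order $k+1$. Since the new arguments are passed on unchanged, `leaf(E,N)` is true over $D$ exactly when $\mathsf P^\circ$ accepts $D[E,N]$.

Call $(E,N)$ *truthful* if $E$ contains only pairs of equal constants and $N$ only pairs of different constants. We make two observations.

(a) *If $(E,N)$ is truthful and `leaf(E,N)` holds, then $D\in Q$.* The identity is a homomorphism from $D[E,N]$ to $(D,\neq)$, so Lemma 1 applies.

(b) *If $D\in Q$ and $E\cup N=D^2$, then `leaf(E,N)` holds.* The quotient $D/{\sim}$ is a homomorphic image of $D$, so $\mathsf P^\circ$ accepts $(D/{\sim},\neq)$. Choose a representative of each class. Representatives of different classes are not related by $E$, and so they are related by $N$. Each fact of the quotient holds for the representatives in $D[E,N]$. Thus the choice is a homomorphism from $(D/{\sim},\neq)$ to $D[E,N]$, and Lemma 1 applies again.

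The case analysis branches, so a direct implementation would be non-linear. As in Lemma 2, we instead iterate its one-step operator, one order higher.

```
split(T,E,N) :- T(add(E,X,Y),N), T(E,add(N,X,Y)).
iterate(T) :- T(none,none).
iterate(T) :- iterate(split(T)).
goal :- iterate(leaf).
```

The variable `T` has order $2\le k$, and `split` is not recursive. The whole program is therefore positive, stratified linear and of order $k+1$. Let $T_0$ be the value of `leaf`, and let $T_{j+1}$ be the value of `split` on $T_j$. The program accepts $D$ exactly when $T_j(\emptyset,\emptyset)$ holds for some $j$.

If $T_j(E,N)$ holds for a truthful pair, then $D\in Q$. For $j=0$ this is (a). For $j>0$, one of the two pairs in the body of `split` is truthful, and we use induction. As $(\emptyset,\emptyset)$ is truthful, the program accepts only members of $Q$.

Conversely, let $D\in Q$. Then $T_j(E,N)$ holds whenever at most $j$ pairs lie outside $E\cup N$. For $j=0$ this is (b). For $j>0$, choose for `X,Y` a missing pair, or any pair if none is missing, and use induction. Hence $T_{|D|^2}(\emptyset,\emptyset)$ holds. ∎

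**Corollary 3.** *Let $k\ge1$. Every homomorphism-closed query of Stratified Linear $(k+1)$-Order Datalog$^\neg$ is expressed by a positive stratified linear $(k+1)$-order program if and only if $k\ge2$.*

*Proof.* For $k\ge2$, combine the space bound of Section 2 with Theorem 5. For $k=1$, non-3-colorability is expressible with inequalities by Theorem 4, and is not expressible without them by Theorem 2. ∎

The last corollary shows how far the separation can be extended without progress in complexity theory.

**Corollary 4.** *Each of the following implies that $(k-1)$-EXPSPACE differs from $k$-EXPTIME.*

1. *$k\ge2$, and some positive stratified $(k+1)$-order program has no positive stratified linear equivalent of that order.*
2. *$k\ge1$, and some stratified $(k+1)$-order program with inequalities has no stratified linear equivalent with inequalities of that order.*

*Proof.* The query of the program is in $k$-EXPTIME. By Lemma 1 it is homomorphism-closed in the first case and monotone in the second. If the two classes were equal, Theorem 5 or Theorem 4 would give a linear equivalent. ∎

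## 7 Future Work: Order Two beyond Finite Templates

We have not characterized all queries of the positive stratified linear second-order fragment. Such a query must be in PSPACE, and it must be preserved from $A$ to $B$ by strategies whose size is polynomial in $|B|$. Theorem 3 gives an exact answer for finite templates, but we do not know whether these two conditions are sufficient in general.

A concrete test is the following query on a ternary relation: is there a non-empty set $X$ such that every $x\in X$ occurs in a fact $(x,y,z)$ with $y,z\in X$? This query is a greatest fixpoint and is decidable in polynomial time. We leave open whether a positive stratified linear second-order program expresses it.

## Appendix A: Proofs of Sections 3 and 5

*Proof of Lemma 1.* We use induction on strata. For input predicates the claim says that $h$ is a homomorphism. Within a stratum, we show by induction on derivations that if $M_A(\mathsf p)(\bar d)$ is true and $\bar d\preceq\bar e$, then $M_B(\mathsf p)(\bar e)$ is true.

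Let $s$ be the state of the last rule application. Define a state $s'$ over $B$ that assigns $\bar e$ to the head variables, which are distinct. It sends every other individual variable $\mathsf X$ to $h(s(\mathsf X))$, and every other predicate variable to the constantly true predicate. Then $s(\mathsf R)\preceq s'(\mathsf R)$ for all variables $\mathsf R$.

Application preserves $\preceq$. Hence $[\![E]\!]^A_s\preceq[\![E]\!]^B_{s'}$ for every expression $E$ over lower strata, and body atoms of this kind stay true. Every other body atom consists of a predicate of the current stratum applied to such expressions, so it stays true by the inner induction hypothesis. Equalities are preserved by $h$, and inequalities are preserved if $h$ is injective. Thus the body is true under $s'$, and so is the head. ∎

*Proof of Lemma 6.* Let $X$ be a set of at most $\kappa$ vertices. Call a set $N$ of vertices outside $X$ *$X$-tight* if $|N|\le10\kappa$ and every vertex of $N$ has at least three neighbors in $X\cup N$. In that case $X\cup N$ spans at least $3|N|/2$ edges. By sparsity,
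$$\tfrac32|N|\le\tfrac54(|N|+|X|),\qquad\text{so}\qquad|N|\le5|X|\le5\kappa .$$
The union of two $X$-tight sets is therefore $X$-tight, and there is a largest one, $N_X$. Put $\mathrm{cl}(X)=X\cup N_X$. Then $|\mathrm{cl}(X)|\le6\kappa$ and $\mathrm{cl}(\emptyset)=\emptyset$.

Let $X\subseteq Y$ with $|Y|\le\kappa$. The set $N_X\setminus Y$ is $Y$-tight, so $\mathrm{cl}(X)\subseteq\mathrm{cl}(Y)$. Every non-empty $W\subseteq\mathrm{cl}(Y)\setminus\mathrm{cl}(X)$ has a vertex with at most two neighbors in $\mathrm{cl}(X)\cup W$, since otherwise $N_X\cup W$ would be $X$-tight. Remove such vertices one at a time from $\mathrm{cl}(Y)\setminus\mathrm{cl}(X)$, and color them greedily in the reverse order. This extends any proper 3-coloring of $\mathrm{cl}(X)$ to $\mathrm{cl}(Y)$.

Let $\mathcal H$ consist of the restrictions to $X$ of the proper 3-colorings of $\mathrm{cl}(X)$, for all $X$ with $|X|\le\kappa$. It contains the empty map. It is closed under restriction because $\mathrm{cl}$ is monotone, and it has the extension property by the previous paragraph. ∎

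*Proof of Lemma 7.* Let $\lambda=3q^2$, and choose each edge on $n$ vertices independently with probability $\lambda/n$. A $q$-colorable graph has an independent set of at least $n/q$ vertices. For large $n$ such a set contains at least $n^2/(3q^2)$ pairs. The graph is therefore $q$-colorable with probability at most $2^ne^{-n}$, which tends to 0.

Let $t\le\eta n$, where $\eta\le1/(e\lambda)$, and put $u=\lceil5t/4\rceil$. The probability that some $t$ vertices span at least $u$ edges is at most
$$\binom nt\binom{\binom t2}{u}\Big(\frac\lambda n\Big)^{u}\le\Big(\frac{en}t\Big)^t\Big(\frac{e\lambda t}n\Big)^{5t/4}\le\Big(e\,(e\lambda)^{5/4}\eta^{1/4}\Big)^t .$$
For small enough $\eta$ this is at most $4^{-t}$, and the sum over $t\ge1$ is at most $1/3$. For large $n$, the graph is thus $\eta n$-sparse and not $q$-colorable with positive probability. ∎
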